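# A short proof of a corrected convergence theorem for generalized proximal-type methods for weak vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained convergence proof for the Bregman proximal-type method of Pu, Wang and Chen for continuous, cone-monotone weak vector variational inequalities in reflexive Banach spaces. Their theorem does not restrict the scalarization parameters, and in that form it is false, already in the plane. We prove weak convergence for every constant parameter whose scalar problem is solvable; such a parameter exists whenever the vector problem is solvable. More generally, we prove it under three conditions on the parameter sequence, none of which can be omitted. The regularization parameters are assumed bounded. The kernel is assumed strictly convex, with bounded right Bregman level sets and a surjective, weakly sequentially continuous gradient. Total convexity, uniform continuity of the gradient and maximal monotone operator theory are not needed.

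**MSC:** 90C29; 65K10; 47J20

**Keywords:** vector variational inequality; proximal-type method; Bregman distance; scalarization; weak convergence

## 1 Introduction

The proximal point algorithm of Martinet [1] and Rockafellar [2] solves a monotone problem through a sequence of regularized ones. Versions regularized by a Bregman distance [3] were analyzed by Eckstein [4] in finite dimensions, by Burachik and Iusem [5] in Hilbert spaces, and by Burachik and Scheimberg [6] in reflexive Banach spaces. General frameworks appear in [7, 8]; the main theorem of [8] takes the step that identifies weak cluster points as a hypothesis, called focusing. In finite dimensions, some of the traditional assumptions on the kernel are known to be unnecessary; see Solodov and Svaiter [9] and Laude [10].

Vector variational inequalities go back to Giannessi [11], and Chen [12] proposed a proximal-type method for them in finite dimensions. Pu, Wang and Chen [13] combined that method with the analysis of [6]. At step $k$ they scalarize the operator by a functional $\lambda_k$ and take a Bregman proximal step. Their main result, Theorem 3.4 of [13], asserts that the iterates converge weakly to a solution.

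That statement needs a correction. Its proof treats a solution of the vector problem as a solution of the scalar problem for *every* $\lambda_k$, whereas scalarization provides only *some* functional. For arbitrary $\lambda_k$ the theorem is false (Example 3.1). If the $\lambda_k$ may be chosen, as they are in the proof of Theorem 3.1 of [13], then the theorem is true, and we prove it under fewer hypotheses (Corollary 3.1(a)). Our Theorem 3.4 also allows varying $\lambda_k$, subject to conditions P₁–P₃ below, each of which is shown by an example to be indispensable.

The proof in [13], which follows [6], uses Rockafellar's sum theorem [14], a range theorem of Brézis–Haraux type [15], demiclosedness, and the modulus of total convexity. The last of these helps to show that the increments $\nabla f(x_{k+1})-\nabla f(x_k)$ tend to zero in norm. We avoid all four tools. After the basic inequality is split at a fixed solution, the increments need only be tested against one fixed vector. The three-point identity of Chen and Teboulle [16], applied at an auxiliary point, gives the required bound. As a result, uniform total convexity and assumptions A₂ and A₃ of [13] disappear from the main theorem. We have not seen this reduction in infinite dimensions, although its ingredients are classical:

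- The existence proof follows Minty [17] and Debrunner and Flor [18], and uses uniform boundedness as in [15].
- The Fejér estimate is that of [4–6].
- The auxiliary point is the device behind Šmulian's differentiability criterion; see [19].
- Uniqueness of the cluster point is Opial's argument [20], in the Bregman form used in [6, 13].

Section 2 fixes the assumptions and proves two elementary lemmas. Section 3 contains the method, its convergence proof and the counterexamples. Section 4 sums up.

## 2 Preliminaries

The following assumptions hold throughout. The space $X$ is a real reflexive Banach space, and $X_0\subset X$ is nonempty, closed and convex. The space $Y$ is a real Banach space, $C\ne Y$ is a closed convex cone in $Y$, and $e\in\operatorname{int}C$. Put
$$C^*=\{\lambda\in Y^*:\lambda\ge0\text{ on }C\},\qquad C^0=\{\lambda\in C^*:\lambda(e)=1\}.$$
Every nonzero $\lambda\in C^*$ is positive on $\operatorname{int}C$, and $C^0$ is closed and bounded.

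The map $T:X_0\to L(X,Y)$ is continuous and $C$-monotone, that is, $\langle T(x)-T(y),x-y\rangle\in C$ for all $x,y\in X_0$. For $\lambda\in C^0$, the map $\lambda T:x\mapsto\lambda\circ T(x)\in X^*$ is then continuous and monotone. The vector problem and its scalarizations ask for $u\in X_0$ with
$$\text{(WVVI)}\qquad \langle T(u),x-u\rangle\notin-\operatorname{int}C\quad\forall x\in X_0,$$
$$\text{(VIP}_\lambda)\qquad \langle \lambda T(u),x-u\rangle\ge0\quad\forall x\in X_0.$$
Their solution sets are $\bar X$ and $\bar X_\lambda$. By a weak cluster point we mean the weak limit of a subsequence.

The convergence proof uses three facts from functional analysis: the separation theorems for convex sets; the boundedness of weakly bounded sets; and the weak compactness and weak sequential compactness of bounded closed convex subsets of $X$.

The first lemma is standard [17, 21].

**Lemma 2.1**

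(a) *Let $\lambda\in C^0$ and $u\in X_0$. Then $u\in\bar X_\lambda$ if and only if $\langle\lambda T(x),u-x\rangle\le0$ for all $x\in X_0$.*

(b) $\bar X=\bigcup_{\lambda\in C^0}\bar X_\lambda$.

*Proof* (a) Necessity follows from monotonicity. For sufficiency, replace $x$ by $u+t(x-u)$, divide by $t$ and let $t\downarrow0$.

(b) Since $\lambda<0$ on $-\operatorname{int}C$, we have $\bar X_\lambda\subset\bar X$. If $u\in\bar X$, the convex set $T(u)(X_0-u)$ contains $0$ and misses the open convex cone $-\operatorname{int}C$. Separation gives $\lambda\in C^*\setminus\{0\}$ that is nonnegative on this set. Divide it by $\lambda(e)$. □

**Definition 2.1** Throughout, the kernel $f:X\to\mathbb R$ is strictly convex, lower semicontinuous and Gâteaux differentiable. Its Bregman distance is
$$B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,$$
which is positive for $x\ne y$. The following conditions are imposed only where stated; the labels A₁, A₂, A₄ are those of [13].

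- **A₁:** For all $x\in X$ and $\alpha\ge0$, the set $\{y:B(x,y)\le\alpha\}$ is bounded.
- **A₂:** If $\{y_k\}$ and $\{z_k\}$ are bounded and $y_k-z_k\to0$, then $\nabla f(y_k)-\nabla f(z_k)\to0$.
- **A₄:** $\nabla f(X)=X^*$.
- **W:** If $y_k\rightharpoonup y$, then $\nabla f(y_k)\rightharpoonup\nabla f(y)$.

**Lemma 2.2** (Three-point identity [16]) *For all $x,y,z\in X$,*
$$B(x,z)=B(x,y)+B(y,z)+\langle\nabla f(y)-\nabla f(z),x-y\rangle. \tag{2.1}$$
*In particular, $\langle\nabla f(y)-\nabla f(z),y-z\rangle>0$ for $y\ne z$.*

*Proof* Expand the three distances. For the last claim take $x=z$. □

**Remark 2.1** In [13], $f$ is written as real-valued but is also given a closed domain $D$, and A₂ refers to the interior of an unspecified set, which we take to be $D$. This is no more general, because A₂ and A₄ force $D=X$. Indeed, a boundary point $z$ of $D$ would be a limit of points $z_n\in\operatorname{int}D$. By A₂ the sequence $\nabla f(z_n)$ is Cauchy, with some limit $\xi$. Passing to the limit in the gradient inequality shows that $z$ minimizes $f-\xi$. By A₄ there is also a minimizer in $\operatorname{int}D$, contrary to strict convexity.

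## 3 Main results

Fix $\varepsilon>0$ and sequences $\lambda_k\in C^0$ and $\varepsilon_k\in(0,\varepsilon]$. The generalized proximal-type method (GPTM) of [13] runs as follows.

- **Step (1)** Choose $x_0\in X_0$.
- **Step (2)** Stop if $x_k\in\bar X$.
- **Step (3)** Otherwise find $x_{k+1}\in X_0$ with
$$\big\langle\lambda_kT(x_{k+1})+\varepsilon_k\big(\nabla f(x_{k+1})-\nabla f(x_k)\big),\,x-x_{k+1}\big\rangle\ge0\quad\forall x\in X_0, \tag{3.1}$$
and return to Step (2).

**Remark 3.1** In [13], Step (3) is written as the equation
$$\lambda_kT(x_{k+1})+\lambda_kV+\varepsilon_k\big(\nabla f(x_{k+1})-\nabla f(x_k)\big)=0$$
for some $V\in L(X,Y)$ that is weakly normal at $x_{k+1}$, meaning that $V(X_0-x_{k+1})$ misses $\operatorname{int}C$. The proofs there take $\lambda_kV$ in the ordinary normal cone, which gives exactly (3.1); see (3.4)–(3.5) of [13]. Conversely, a solution of (3.1) satisfies the equation with $V=\langle v,\cdot\rangle e$ for a normal vector $v$.

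The restriction on $\lambda_kV$ is essential. For $C=\mathbb R^2_+$ and $\lambda_k=(\frac12,\frac12)$, every operator $V=(2\xi,0)$ with $\xi\in X^*$ is weakly normal at every point. Without the restriction, every point of $X_0$ would therefore be an admissible $x_{k+1}$.

Put $Z=\bigcap_k\bar X_{\lambda_k}$. We use the following conditions on the parameters.

- **P₁:** $Z\ne\emptyset$.
- **P₂:** $\{\lambda_k\}$ is relatively compact in norm.
- **P₃:** $\bar X_\mu\subset Z$ for every norm cluster point $\mu$ of $\{\lambda_k\}$.

For a constant sequence $\lambda_k=\lambda$, they say only that $\bar X_\lambda\neq\emptyset$. Condition P₂ is automatic when $\dim Y<\infty$.

**Theorem 3.1** *If* A₄ *holds, then (3.1) has exactly one solution $x_{k+1}\in X_0$.*

*Proof* The map $G=\varepsilon_k^{-1}\lambda_kT-\nabla f(x_k)$ is continuous and monotone on $X_0$. For $x\in X_0$ and $y\in X$ put
$$\Phi(x,y)=\langle G(x),y-x\rangle+f(y)-f(x),\qquad M(x)=\{y\in X_0:\Phi(x,y)\le0\}.$$
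Each $M(x)$ is closed and convex. For every $\xi\in X^*$, the convex function $\Phi(x,\cdot)-\xi$ has a critical point by A₄, so it is bounded below. Hence $\xi$ is bounded above on $M(x)$. Thus $M(x)$ is bounded, and so weakly compact.

Take $z_1,\dots,z_n\in X_0$. Let $A$ be the matrix $(\Phi(z_i,z_j))$ and $\Delta$ the unit simplex of $\mathbb R^n$. Monotonicity gives $\Phi(z_i,z_j)+\Phi(z_j,z_i)\le0$, so $\alpha^{\top}A\alpha\le0$ for all $\alpha\in\Delta$. If $A\Delta$ missed $-\mathbb R^n_+$, strict separation would give $\alpha\in\Delta$ with $\alpha^{\top}A\beta>0$ for all $\beta\in\Delta$, which fails at $\beta=\alpha$. So $A\beta\le0$ for some $\beta\in\Delta$. By convexity, $\sum_j\beta_jz_j$ lies in every $M(z_i)$.

By compactness, some $y$ lies in all the sets $M(x)$. For $x\in X_0$ and $t\in(0,1]$, the inequality $\Phi(y+t(x-y),y)\le0$ reads
$$\langle G(y+t(x-y)),x-y\rangle+\frac{f(y+t(x-y))-f(y)}{t}\ge0.$$
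Letting $t\downarrow0$ gives (3.1) with $x_{k+1}=y$. The solution is unique because $G+\nabla f$ is strictly monotone. □

If the method stops, it has found a solution. We therefore consider an infinite sequence $\{x_k\}\subset X_0$ satisfying (3.1), and write
$$d_k=\nabla f(x_{k+1})-\nabla f(x_k),\qquad b_k=B(x_{k+1},x_k).$$
Monotonicity and (3.1) give the basic inequality
$$\langle\lambda_kT(x),x_{k+1}-x\rangle\le\varepsilon_k\langle d_k,x-x_{k+1}\rangle\quad\forall x\in X_0. \tag{3.2}$$

**Theorem 3.2** *Assume* A₁ *and* P₁. *Then $\{x_k\}$ is bounded and $\sum_kb_k<\infty$. For each $p\in Z$, the sequence $B(p,x_k)$ converges and $r_k:=\langle d_k,p-x_{k+1}\rangle\to0$.*

*Proof* At $x=p$ the left side of (3.2) is nonnegative, so $r_k\ge0$. By (2.1),
$$B(p,x_k)=B(p,x_{k+1})+b_k+r_k.$$
Hence $B(p,x_k)$ is nonincreasing and $\sum_k(b_k+r_k)\le B(p,x_0)$. Boundedness follows from A₁. □

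**Theorem 3.3** *Assume* A₁, P₁, P₂, *and either* A₂ *or* W. *Then every weak cluster point of $\{x_k\}$ lies in $\bar X_\mu$ for some norm cluster point $\mu$ of $\{\lambda_k\}$. In particular, it solves* (WVVI).

*Proof* Fix $p\in Z$ and $x\in X_0$, and put
$$h=x-p,\qquad t_k=\sqrt{b_k}+\tfrac1{k+1},\qquad y_k=x_{k+1}-t_kh.$$
Then $t_k\to0$ and $b_k/t_k\to0$. Identity (2.1) at the points $x_{k+1},y_k,x_k$ gives $b_k\ge t_k\langle\nabla f(y_k)-\nabla f(x_k),h\rangle$. Therefore
$$\langle d_k,x-x_{k+1}\rangle=r_k+\langle d_k,h\rangle\le r_k+\frac{b_k}{t_k}+\langle\nabla f(x_{k+1})-\nabla f(y_k),h\rangle. \tag{3.3}$$
The last term tends to $0$. Under A₂ this is immediate. Under W it holds because every subsequence has a further subsequence along which $x_{k+1}$ and $y_k$ converge weakly to the same point. So the right side of (3.3) tends to $0$. Since $\varepsilon_k\le\varepsilon$, inequality (3.2) yields
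$$\limsup_{k\to\infty}\,\langle\lambda_kT(x),x_{k+1}-x\rangle\le0\quad\forall x\in X_0.$$

Now let $x_{k_j+1}\rightharpoonup u$; then $u\in X_0$. By P₂ we may assume that $\lambda_{k_j}\to\mu\in C^0$ in norm. Hence $\langle\mu T(x),u-x\rangle\le0$ for all $x\in X_0$, and Lemma 2.1 gives $u\in\bar X_\mu\subset\bar X$. □

**Theorem 3.4** *Assume* A₁, A₄, W *and* P₁–P₃. *Then* (GPTM) *is well defined, and it either stops at a solution of* (WVVI) *or converges weakly to one.*

*Proof* The iterates exist by Theorem 3.1. Suppose the method does not stop. Then $\{x_k\}$ is bounded, and its weak cluster points lie in $Z\subset\bar X$ by Theorem 3.3 and P₃. Let $u$ and $v$ be two of them. By Theorem 3.2, the sequence
$$B(u,x_k)-B(v,x_k)=f(u)-f(v)-\langle\nabla f(x_k),u-v\rangle$$
converges. Using W, compute its limit along subsequences tending weakly to $u$ and to $v$. This gives $\langle\nabla f(u)-\nabla f(v),u-v\rangle=0$, so $u=v$ by Lemma 2.2. A bounded sequence in $X$ with only one weak cluster point converges weakly to it. □

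**Corollary 3.1** *Assume* A₁, A₄, W *and $\bar X\ne\emptyset$.*

(a) *There is $\lambda\in C^0$ with $\bar X_\lambda\ne\emptyset$. For every such $\lambda$, the choice $\lambda_k=\lambda$ gives the conclusion of Theorem 3.4, for all $x_0\in X_0$ and all $\varepsilon_k\in(0,\varepsilon]$.*

(b) *The conclusion also holds if* P₂ *is satisfied and every point of $\bar X$ solves* (VIP$_{\lambda_k}$) *for all $k$, which is the premise used in the proofs of* [13].

*Proof* In both cases Lemma 2.1(b) shows that P₁–P₃ hold. □

If $X_0$ is bounded, every $\lambda\in C^0$ qualifies in (a): the existence argument of Theorem 3.1 applies with $G=\lambda T$ and with $f$ deleted. For the solvability of all the scalar problems on unbounded sets in finite dimensions, see [22].

It remains to show that the restrictions on $\{\lambda_k\}$ are needed. Apart from continuity, monotonicity and its assumptions on the spaces and on $f$, Theorem 3.4 of [13] requires that $\operatorname{int}X_0\neq\emptyset$, that $\bar X$ be nonempty and bounded, and that
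$$X_0^\infty\cap\{d:\langle T(x),d\rangle\notin\operatorname{int}C\ \ \forall x\in X_0\}=\{0\}, \tag{3.4}$$
where $X_0^\infty$ is the recession cone. (The definition printed in [13] has $C$ in place of $\operatorname{int}C$. That would exclude $d=0$ and make the hypothesis impossible to satisfy.) Condition (3.4) is automatic when $X_0$ is bounded.

All four examples below satisfy every hypothesis of that theorem, with $X,Y$ real Hilbert spaces and $f=\frac12\|\cdot\|^2$. In the first three, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, $T=(T_1,T_2)$ and $\varepsilon_k=1$.

**Example 3.1** (A cycle in the plane) Let $X=X_0=\mathbb C\cong\mathbb R^2$, $T_1(z)=i(z-1)$ and $T_2(z)=i(z+1)$. Both maps are monotone, and $\bar X=[-1,1]$ by Lemma 2.1(b). For $d\ne0$ and large $t$, both numbers $\langle T_j(-itd),d\rangle$ are positive, so (3.4) holds.

Let $\lambda_k=(1,0)$ for even $k$ and $\lambda_k=(0,1)$ for odd $k$. Put $w=(1+2i)/5$, so that $(2+i)w=i$. Then
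$$T_1(w)+2w=0,\qquad T_2(-w)-2w=0.$$
Starting from $x_0=-w$, the method alternates forever between $-w$ and $w$, and neither point is a solution. Thus Theorems 3.2, 3.3 and 3.4 of [13] all fail for arbitrary $\lambda_k$.

**Example 3.2** (P₁ cannot be omitted) Let $X=X_0=\ell^2$, $T_1(x)=(x^{(n)}/n)_{n\ge1}$ and $T_2(x)=((x^{(n)}-1)/n)_{n\ge1}$. The map $(1-\theta)T_1+\theta T_2$ has a zero in $\ell^2$ only for $\theta=0$, and $\bar X=\{0\}$. For $d\ne0$ we have $\langle T_j(td),d\rangle\to+\infty$ as $t\to+\infty$, so (3.4) holds.

Take $\lambda_k=(0,1)$, for which P₂ and P₃ hold, and $x_0=(1,0,0,\dots)$. Then
$$1-x_{k+1}^{(n)}=\frac{n}{n+1}\big(1-x_k^{(n)}\big).$$
The first coordinate stays equal to $1$, so the method never stops. Every coordinate tends to $1$, so $\|x_k\|\to\infty$.

**Example 3.3** (P₃ cannot be omitted) Let $X=\mathbb C\times\mathbb R$ and $X_0=\{(z,s):|z|\le2,\ |s|\le2\}$. Put $T_1(z,s)=(0,s)$ and $T_2(z,s)=(iz,s)$. Take $\lambda_k=(1-\theta_k,\theta_k)$ with $\theta_k=1/(k+1)$. Then $0\in Z$ and $\{\lambda_k\}$ converges, so P₁ and P₂ hold.

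From $x_0=(1,1)$ we obtain $x_k=(z_k,2^{-k})$ with $z_{k+1}=z_k/(1+i\theta_k)$. Testing with $(z_k,0)$ shows that no iterate is a solution. Since $\sum\theta_k^2<\infty$, the moduli $|z_k|$ have a positive limit. The rotation angles $\arctan\theta_k$ tend to $0$ and have infinite sum. Hence the cluster points fill a circle.

**Example 3.4** (P₂ cannot be omitted, even if $Z=\bar X$) Regard $H=L^2((0,1);\mathbb C)$ as a real Hilbert space. Let $X=Y=\mathbb R\times H$, $X_0=\{(t,w):\|w\|\le t\le2\}$, and let $T(x)$ be the identity for every $x$. The unit vectors $w_k(s)=\exp(is\log(k+1))$ tend weakly to $0$ and satisfy $\|w_{k+1}-w_k\|^2\le1/(3(k+1)^2)$. Put
$$\tau_k=\frac12+\frac1{2(k+1)},\qquad\delta_k=\tau_k-\tau_{k+1},\qquad v_k=\frac{\tau_kw_k-(1+\tau_{k+1})w_{k+1}}{1+\delta_k}.$$
Then $v_k\rightharpoonup0$. Also $\|v_k\|<1$, because $4\delta_k\ge(k+1)^{-2}$ and so
$$(1+\delta_k)^2\|v_k\|^2=(1-\delta_k)^2+\tau_k(1+\tau_{k+1})\|w_{k+1}-w_k\|^2<(1+\delta_k)^2.$$

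Let $Q$ be the closed convex hull of the $v_k$ and the ball $\{\|v\|\le\frac12\}$. Every element of $Q$ has norm less than $1$, since $\sup_k\langle v,v_k\rangle<1$ for each unit vector $v$. Take
$$C=\{(t,w):t+\langle v,w\rangle\ge0\ \ \forall v\in Q\},\qquad e=(1,0).$$
By the bipolar theorem, $C^0=\{1\}\times Q$. Every $\lambda\in C^0$ is positive on $X_0\setminus\{0\}$, so $\bar X_\lambda=\bar X=\{0\}$. Thus P₁ and P₃ hold.

Now let $\lambda_k=(1,v_k)$, $\varepsilon_k=1/(1+\delta_k)$ and $x_k=\tau_k(1,w_k)$. Then
$$\lambda_k+\varepsilon_k(x_{k+1}-x_k)=\varepsilon_k(1,-w_{k+1}).$$
This functional is nonnegative on $X_0$ and vanishes at $x_{k+1}$, so (3.1) holds. However, $x_k\rightharpoonup(\frac12,0)\notin\bar X$.

## 4 Conclusions

The convergence theorem of [13] is false for unrestricted scalarization parameters. It holds under P₁–P₃, and in particular for any constant parameter with a solvable scalar problem, provided that the kernel satisfies A₁, A₄ and W. In this form it needs neither A₂, A₃ and uniform total convexity, nor smoothness of the spaces, an interior point of $X_0$, boundedness of $\bar X$ or the recession condition (3.4). The iterates exist by a finite-intersection argument, and their convergence follows from the basic inequality (3.2) and the three-point identity.
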